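# Aiming through noise: $k$-variates++ against the best adaptive placement

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-variates++ is the version of $k$-means++ in which each center is a noisy copy of the sampled point. Its known guarantee adds the variance of the noise to the noise-free optimum. We compare it instead with the best strategy for placing $k$ centers *through the same noise*. Such a strategy knows the noise law, may aim anywhere, and sees where each center lands before aiming the next. Although $k$-variates++ never looks at the noise law, it competes with this benchmark with no additive term. For every spherically symmetric unimodal noise, in every dimension and without moment assumptions, $9k$ draws give a universal constant factor in expectation, and $(1+\varepsilon)k$ draws give a $\mathrm{poly}(1/\varepsilon)$ factor with probability $0.99$. For isotropic Gaussian and Laplace noise, exactly $k$ draws give a tight $\Theta(\log k)$ factor. For general unimodal noise, extra draws are necessary: the expected ratio with exactly $k$ draws can be $\Omega(k)$, even on the line.

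## 1 Introduction

The $k$-means++ seeding of Arthur and Vassilvitskii (2007) samples each center with probability proportional to its squared distance to the previous ones. Its worst-case ratio is $2\ln k+O(1)$ and is now known exactly (Reddy, 2026). The ratio becomes constant with $O(k)$ centers (Aggarwal et al., 2009; Wei, 2016; Makarychev et al., 2020).

Nock, Canyasse, Boreli and Nielsen (2016) introduced $k$-variates++, which releases a random perturbation of the sampled point, as privacy applications require. For centered noise of total variance $\phi_{\rm var}$, they bound the expected potential by
$$(2+\ln k)\,(8\phi_{\rm opt}+2\phi_{\rm var}),\tag{1}$$
and they support the variance term with a Cramér–Rao argument for a single center.

With many centers, variance can be a poor measure of the damage done by noise. A center that lands badly can be drawn again, and a center that misses its target may serve other points. The achievable potential can therefore be far below $\phi_{\rm var}$, and finite when $\phi_{\rm var}$ is infinite. This raises a question that we have not found in the literature: *given that every center must pass through the noise, is $D^2$ sampling still a good way to aim?*

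**Our contribution** — Let $\phi^*_k$ be the least expected potential achievable with $k$ noisy draws by any adaptive strategy. We show that
$$\text{expected cost of }9k\text{ draws}\le O(1)\cdot\phi_k^*,\qquad \text{expected cost of }k\text{ draws}\le O(\log k)\cdot\phi_k^* .$$
The first bound holds for every spherically symmetric unimodal noise. The second holds for a class that includes isotropic Gaussian and product Laplace noise. For these two laws, as in the first bound, the constants do not depend on the data, the dimension or the noise level. We also show that the second bound fails in the generality of the first.

Section 2 defines the benchmark and reviews related work. Section 3 treats general unimodal noise, Section 4 treats exactly $k$ draws, and Section 5 concludes. The proofs are in the Appendix.

## 2 $k$-variates++ and adaptive placement

The data are a multiset $\mathcal A$ of $m$ points in $\mathbb R^d$. The potential of $P\subseteq\mathcal A$ for centers $\mathcal C$ is
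$$\phi(P;\mathcal C)=\sum_{a\in P}\mathrm{dist}(a,\mathcal C)^2,$$
and $\phi_{\rm opt}$ is the least potential of $\mathcal A$ with $k$ centers. Balls $B(a,r)$ are closed and Euclidean. The noise vectors $Z_1,Z_2,\dots$ are independent copies of a random vector $Z$. We study $k$-variates++ with identity probes and additive noise, the form used for privacy by Nock et al. (2016).

> **Algorithm 1** ($k$-variates++ with additive noise)
>
> For $t=1,2,\dots$:
> 1. Sample $a_t\in\mathcal A$, uniformly if $t=1$, and otherwise with probability proportional to $\mathrm{dist}(a,\{x_1,\dots,x_{t-1}\})^2$.
> 2. Add the center $x_t=a_t+Z_t$.

We write $\phi_t$ for the potential of $\mathcal A$ after $t$ draws. If it reaches zero, the algorithm stops and all later $\phi_t$ are zero.

**Definition 1.** A *strategy* with $k$ draws chooses *aims* $b_1,\dots,b_k\in\mathbb R^d$ and obtains the centers $b_t+Z_t$. Each aim may depend on the data, the law of $Z$, the earlier centers and private randomness. The infimum of the expected potential over all such strategies is $\phi_k^*$.

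For centered noise, aiming at the optimal centers gives $\phi_k^*\le\phi_{\rm opt}+\phi_{\rm var}$, where $\phi_{\rm var}=m\,\mathbb E\|Z\|^2$. So this benchmark is at least as demanding as the one in (1). It can also be out of reach for any method that ignores where its centers land, such as running $k$-means++ and adding the noise afterwards.

**Lemma 2.** *Let $k=3j$. There are data and a symmetric unimodal noise on the line such that, for every integer $c\ge1$, any strategy that fixes $ck$ aims in advance has expected potential at least $\frac1{32}(3/8)^{6c}e^{j/6}\phi_k^*$.*

(Proof in A.1.)

**Related work.** Table 1 summarizes the comparison. "Noisy $k$-means++" (Bhattacharya et al., 2020; Grunau et al., 2023; Shah, 2026) perturbs the sampling probabilities but places the centers exactly. Work on uncertain data (Guha and Munagala, 2009; Huang et al., 2025) perturbs the input, again with exact centers. The closest general tool for our benchmark is adaptive greedy selection (Golovin and Krause, 2011). It uses the noise law to optimize each aim, and its standard guarantee shrinks the gap to the optimum by a factor $e$ every $k$ draws.

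| Reference | Property | Earlier | Here |
|---|---|---|---|
| Nock et al. (2016) | Gaussian or Laplace noise, $k$ draws | $O(\log k)(\phi_{\rm opt}+\phi_{\rm var})$ | $O(\log k)\,\phi_k^*$ |
| Nock et al. (2016) | Radial noise of infinite variance | No finite bound | $O(1)\,\phi_k^*$, $9k$ draws |
| Wei (2016); Makarychev et al. (2020) | Constant factor with $O(k)$ draws | $Z=0$ | Any radial $Z$ |
| Golovin and Krause (2011) | Draws for a constant factor | $O(k\log(2+\phi_1/\phi_k^*))$ | $9k$ |
| Golovin and Krause (2011) | Knowledge of the noise | Its law | None |

*Table 1: Comparison with earlier guarantees. Radial noise is defined below.*

## 3 Radial noise

**Definition 3.** The noise is *radial* if $Z=RU$, where $U$ is uniform in the unit ball and $R\ge0$ is independent of $U$.

These are the spherically symmetric unimodal laws. Any density that is a nonincreasing function of $\|x\|$ is a mixture of uniform densities on balls, so it qualifies. Examples are the isotropic Gaussian, Student and Cauchy laws, and their mixtures over any number of scales. An atom at zero is allowed.

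**Theorem 4.** *There is a universal constant $C$ with the following property. For any data in any dimension, any radial noise with $\phi_k^*<\infty$, any integer $1\le\Delta\le k$ and any $y>0$,*
$$\Pr[\phi_{k+\Delta}>y\,\phi_k^*]\le 1000\,\frac k\Delta\,y^{-1/7},\qquad\text{and}\qquad \mathbb E\,\phi_{9k}\le C\,\phi_k^* .$$

(Proof in A.2.) We make three remarks.

First, the difficulty is that the benchmark has no clusters in the usual sense. It can serve a point *directly*, by aiming near it until $R$ happens to be small. It can also serve it by *stray* centers, with large $R$, that were aimed elsewhere. Direct service requires nearly the same geometric waiting times from both processes. For stray service we use Besicovitch's maximal inequality, which loses a factor $3^d$. Enlarging a target ball by a factor $L$ multiplies its chance of a stray hit by $(L/3)^d$, and this absorbs the loss in every dimension.

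Second, symmetry alone is not enough. Take $\mathcal A=\{0\}$ and $Z=\pm1$ with equal probabilities. The algorithm has potential $1$ forever, whereas always aiming at $1$ gives $\phi_k^*\le4\cdot2^{-k}$.

Third, any explicit strategy now yields a guarantee for the algorithm. Aiming $j$ times at each of the $k$ optimal centers, and using $(u+v)^2\le2u^2+2v^2$, gives the following.

**Corollary 5.** *For radial noise and every integer $j\ge1$,*
$$\mathbb E\,\phi_{9jk}\le2C\Big(\phi_{\rm opt}+m\,\mathbb E\min_{i\le j}\|Z_i\|^2\Big).$$

For isotropic Gaussian noise, the last term is $O(j^{-2/d}\phi_{\rm var})$, by the computation (12) below.

## 4 Exactly $k$ draws

No extra draws are needed when the noise has a single scale. The next definition is a quantitative form of the regular kernels of Devroye and Krzyżak (1989). It does not require symmetry.

**Definition 6.** Noise with density $f$ is *$\kappa$-regular* if, for some $\sigma>0$,
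$$\mathbb E\|Z\|^2\le\sigma^2,\qquad f\ge\frac{\kappa^{-d}}{\mathrm{vol}\,B(0,\sigma)}\ \text{ on }B(0,\sigma),\qquad \int\sup_{\|y\|<2\sigma}f(x+y)\,dx\le\kappa^d .$$

**Lemma 7.** *Centered noise with i.i.d. Gaussian or i.i.d. Laplace coordinates is $54$-regular, at every scale and in every dimension.*

(Proof in A.3.)

**Theorem 8.** *There is a universal constant $C'$ such that, for any data and any $\kappa$-regular noise,*
$$\mathbb E\,\phi_k\le C'\kappa^4(3+\ln k)\,\phi_k^* .$$

(Proof in A.4.) For the Laplace perturbations of Nock et al. (2016), no other rule for choosing what to perturb can therefore gain more than $O(\log k)$. The improvement over (1) can be polynomial in $k$. If the data lie in a ball of radius $\sigma/4$, then $\phi_k^*=O(m\sigma^2k^{-2/d})$ by (12), while (1) is of order $m\sigma^2\log k$.

The logarithm cannot be removed, and regularity cannot be replaced by radiality.

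**Theorem 9.** *Let $k\ge2$.*

*(i) The supremum of $\mathbb E\phi_k/\phi_k^*$, over data and isotropic Gaussian noises, is at least $2\ln k$. The same holds for Laplace noises.*

*(ii) There are data and a bounded radial noise on the line for which $\mathbb E\phi_k\ge(k/3)\,\phi_k^*>0$.*

(Proof in A.5.) Without noise, extra centers improve the ratio from logarithmic to constant. With radial noise, they improve it from at least linear to constant.

## 5 Discussion and Conclusion

In $k$-variates++, distances are measured to the centers that were actually obtained. For a wide range of noises, this feedback is enough to compete with a planner who knows the noise law.

The results have limits. The constants are very large, and we do not claim that the exponent $1/7$ or the factor $9$ is sharp. Without noise, $\Delta$ extra draws give the much better ratio $O(\log(2k/\Delta))$ (Makarychev et al., 2020). We also use one noise law for all points, whereas Nock et al. (2016) allow a separate density for each point.

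Two questions remain open for general radial noise. Do $(1+\varepsilon)k$ draws give a constant factor in expectation? And since Theorem 9(ii) relies on a rare event, do exactly $k$ draws give $O(\log k)$ with constant probability?

## Appendix on Proofs

### A.1 Proof of Lemma 2

Take the points $3,6,\dots,3j$, and radial noise with $R$ uniform on $\{0,1\}$. Call a draw *exact* if $R=0$.

Aim once at each point, and afterwards at a point that has had no exact draw, as long as there is one. The final potential is at most $j$, and it is zero if at least $j$ of the $3j$ draws are exact. Hoeffding's inequality gives $\phi_k^*\le je^{-j/6}$.

Now fix $3cj$ aims. A draw can land within $1/4$ of a point only if it is aimed within $5/4$ of it, and these neighborhoods are disjoint. At least $j/2$ points have at most $6c$ such aims. Each such draw misses independently with probability at least $3/8$. The expected potential is therefore at least $\frac j2\cdot\frac1{16}(3/8)^{6c}$. For random aims, average this bound. ∎

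### A.2 Proof of Theorem 4

We start with three lemmas. The first holds for any noise.

**Lemma 10.** *Let $P\subseteq\mathcal A$ and $c\in\mathbb R^d$. Draw $a\in P$ with probability proportional to $\mathrm{dist}(a,\mathcal C)^2$, or uniformly if $\mathcal C=\emptyset$. If $z$ is independent of $a$, then*
$$\mathbb E\,\phi(P;\mathcal C\cup\{a+z\})\le10\,\phi(P;\{c\})+2|P|\,\mathbb E\|z\|^2 .$$

*Proof.* Lemma 4.1 of Makarychev et al. (2020) states that $\mathbb E\,\phi(P;\mathcal C\cup\{a\})\le5\min_c\phi(P;\{c\})$, for arbitrary $P$ and nonempty $\mathcal C$. For a uniform draw, the centroid identity gives the factor $2$. Finally, $\mathrm{dist}(\cdot,\mathcal C\cup\{a+z\})\le\mathrm{dist}(\cdot,\mathcal C\cup\{a\})+\|z\|$. ∎

Following the exponential race of Makarychev et al. (2020), we run the algorithm in continuous time. Fix a nonempty finite set $\mathcal C_0$ of initial centers. At time $s$, each point $a$ *fires* at rate $D_s(a)=\mathrm{dist}(a,\mathcal C_s)^2$, and a firing adds the center $a+Z$ with fresh noise. The rates are bounded and nonincreasing, and the successive firings are the draws of Algorithm 1. The number $N_T(P)$ of firings from $P$ up to time $T$ satisfies
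$$\mathbb E N_T(P)=\int_0^T\mathbb E\,\phi(P;\mathcal C_s)\,ds.\tag{2}$$

Write $p(u)=\Pr[R\le u]$. The next lemma combines the consolidation step of Charikar et al. (1999) with counting in the style of Meyerson (2001).

**Lemma 11.** *Give each $a\in P\subseteq\mathcal A$ a radius $s_a>0$ with $p(s_a)>0$. There is a set $P^*\subseteq P$ whose balls $B(c,2s_c)$ are disjoint and such that, for every $T$,*
$$N_T(P)\le S+N',\qquad \mathbb EN'\le162\,T\sum_{a\in P}s_a^2 .$$
*Here $S$ is a sum of independent geometric variables with means $1/p(s_c)$, $c\in P^*$.*

*Proof.* Scan $P$ by increasing radius. Put $a$ in $P^*$ if $B(a,2s_a)$ meets no ball kept so far. Assign each $a\in P$ to some $c\in P^*$ with $s_c\le s_a$ and $\|a-c\|\le4s_a$. This partitions $P$ into groups.

Let each group read its noise from its own i.i.d. sequence of pairs $(R,U)$. The group of $c$ is *settled* by its first firing with $R\le s_c$. The indices of these first successful entries are independent geometric variables. Their sum $S$ bounds the number of firings from unsettled groups.

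The noise of a firing is independent of which point fires. By Lemma 10, the expected potential of a group just after it settles is at most $(10\cdot16+2)\sum s_a^2$, with the sum taken over the group. This potential bounds the group's later firing rate, which gives the bound on the number $N'$ of remaining firings. ∎

The third lemma is Besicovitch's weak-type inequality. We include its short proof for finite sets.

**Lemma 12.** *Let $\mu$ be a finite measure on $\mathcal A$, let $\beta$ be a measure of mass $k$ on $\mathbb R^d$, and let $\theta>0$. Suppose each $a\in P\subseteq\mathcal A$ has a radius $u_a>0$ with $\mu(B(a,u_a))\le\theta\,\beta(B(a,u_a))$. Then $\mu(P)\le3^d\theta k$.*

*Proof.* Scan the balls by decreasing radius, keeping a ball if its center lies in no ball kept so far. The kept balls cover $P$, and their centers satisfy $\|a-a'\|>\max(u_a,u_{a'})$.

If $x$ lies in two kept balls, it is neither center, and $aa'$ is the strictly longest side of the triangle $axa'$. The angle at $x$ then exceeds $60^\circ$. So the unit vectors from $x$ toward the centers of the kept balls containing $x$ are more than $1$ apart. Comparing volumes shows that there are at most $3^d$ of them. Summing the hypothesis over the kept balls finishes the proof. ∎

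The main step shows that the algorithm makes few draws beyond $k$ in a suitable time interval.

**Lemma 13.** *Let $V>\phi_k^*$, $0<\eta\le10^{-3}$ and $T=\eta^6k/V$. From any $\mathcal C_0$,*
$$\mathbb E\,(N_T(\mathcal A)-k)_+\le800\,\eta k .$$

*Proof.* Fix a strategy with expected potential at most $V$, and let $X$ be its set of centers. Let $\beta$ be the expected counting measure of its aims, which has mass $k$. Put
$$M=\eta^{-2},\qquad r_a^2=\eta^{-1}\big(\mathbb E\,\mathrm{dist}(a,X)^2+V/m\big).$$
Then
$$TM^2\sum_{a\in\mathcal A}r_a^2\le2\eta k.\tag{3}$$

A draw of the strategy *hits* $a$ if it lands in $B(a,r_a)$. By Markov's inequality, each point is hit with probability at least $1-\eta$. Let $\mathcal A_0$ consist of the points that, with probability at least $1-2\eta$, are hit by a draw with $R\le Mr_a$. Let $\mathcal B=\mathcal A\setminus\mathcal A_0$.

**Step 1: direct hits.** Apply Lemma 11 to $\mathcal A_0$ with $s_a=Mr_a$. We bound the resulting $S$ by constructing a copy of it from the strategy.

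The balls $B(c,2s_c)$ are disjoint, and each aim is chosen before its noise. We may therefore supply the noise of the draws aimed in each ball from a separate i.i.d. sequence. Let $S'$ be the sum over $c$ of the index of the first entry with $R\le s_c$. Then $S'$ has the law of $S$.

A hit on $c$ with $R\le s_c$ is aimed in $B(c,2s_c)$. So the strategy stops before the first successful entry for $c$ with probability at most $2\eta$. Given that it does, the number of further entries needed has mean $1/p(s_c)$. The strategy reads at most $k$ entries in all, so
$$\mathbb E(S'-k)_+\le2\eta\sum_c\frac1{p(s_c)}=2\eta\,\mathbb ES'\le2\eta\big(k+\mathbb E(S'-k)_+\big).$$
Thus $\mathbb E(S-k)_+\le3\eta k$, and
$$\mathbb E(N_T(\mathcal A_0)-k)_+\le3\eta k+162\,TM^2\sum_{a\in\mathcal A_0}r_a^2.\tag{4}$$

**Step 2: stray hits at early times.** For $a\in\mathcal B$ and $i\ge1$, let $w_i(a)$ be the expected number of hits on $a$ with $2^{i-1}Mr_a<R\le2^iMr_a$. By the definition of $\mathcal B$, we have $\sum_iw_i(a)>\eta$. Since $\sum_{i\ge1}\frac\eta52^{-i/2}<\eta/2$, there is a first index $i$ with $w_i(a)\ge\frac\eta52^{-i/2}$, and it satisfies $\sum_{l\ge i}w_l(a)\ge\eta/2$. Put $a$ in class $\mathcal A_i$ and set $s_a=2^iMr_a$.

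Given an aim $b$ and a value $R>0$, the probability of hitting $a$ is at most $(r_a/R)^d\,\mathbf 1\{\|b-a\|\le R+r_a\}$. This has two consequences:
$$\beta(B(a,2s_a))\,p(s_a)\ge2^{i-1}M\,w_i(a)\ge\frac{2^{i/2}}{10\eta},\tag{5}$$
$$\int K_a\,d\beta\ge\frac\eta2,\quad\text{where}\quad K_a(b)=\mathbb E\Big[\Big(\frac{r_a}R\Big)^d\mathbf 1\{R>s_a/2,\ \|b-a\|\le R+r_a\}\Big].\tag{6}$$

Apply Lemma 11 to $\mathcal A_i$ up to time $T_i=16^{-i}T$. By (5) and the disjointness of the balls, its variable $S$ has mean at most $10\eta k\,2^{-i/2}$. Also $T_is_a^2=4^{-i}TM^2r_a^2$. Hence
$$\sum_{i\ge1}\mathbb EN_{T_i}(\mathcal A_i)\le25\eta k+41\,TM^2\sum_{a\in\mathcal B}r_a^2.\tag{7}$$

**Step 3: stray hits at late times.** Fix $s\in(0,T]$ and put $L=M(T/s)^{1/4}$, so that $L\ge9$. Call $a\in\mathcal A_i$, $i\ge1$, *late* if $s\ge T_i$. This is equivalent to $Lr_a\le s_a$. For a late point $a$ and any $b$, we claim that
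$$\Pr[b+Z\in B(a,Lr_a)]\ge(L/3)^dK_a(b).\tag{8}$$
To see this, suppose $R>s_a/2$ and $\|b-a\|\le R+r_a$. Put $\rho=Lr_a/3$, so that $r_a\le\rho\le R$. The point $z$ of $B(b,R-\rho)$ nearest to $a$ satisfies $\|z-a\|\le r_a+\rho$. Therefore $B(z,\rho)\subseteq B(b,R)\cap B(a,Lr_a)$. This ball has probability $(\rho/R)^d$ given $R$, and averaging over $R$ proves (8).

Let $\lambda_u(a)=\sum_{b\in\mathcal A}D_u(b)\Pr[b+Z\in B(a,Lr_a)]$ be the rate at which centers land in $B(a,Lr_a)$ at time $u$. It is nonincreasing in $u$. Split the late points into three sets.

*(a) Points with $D_s(a)\le L^2r_a^2$.* Their potential is at most $L^2\sum_{a\in\mathcal B}r_a^2$.

*(b) Other points with $\lambda_s(a)\le4/s$.* Let $\mu$ give mass $D_s(b)$ to each $b\in\mathcal A$, and put $\theta=8(3/L)^d/(\eta s)$. By (6) and (8),
$$\int K_a\,d\mu\le\theta\int K_a\,d\beta .$$
The function $K_a$ is a nonzero mixture of indicators of balls centered at $a$. At least one of these balls therefore has $\mu$-mass at most $\theta$ times its $\beta$-mass. By Lemma 12, these points have potential at most $3^d\theta k\le72k/(\eta sL)$.

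*(c) The remaining points.* For such a point, no center landed in $B(a,Lr_a)$ during $(s/2,s]$, although the landing rate exceeded $4/s$ throughout. The process
$$\mathbf 1\{\text{no landing in }(s/2,u]\}\,\exp\int_{s/2}^u\lambda_v(a)\,dv$$
is a martingale. So this event has probability at most $e^{-2}$, given the history up to time $s/2$. Since $D_s(a)\le D_{s/2}(a)$, these points have expected potential at most $e^{-2}\,\mathbb E\phi(\mathcal B;\mathcal C_{s/2})$.

We integrate the three bounds over $s\in(0,T]$, using
$$\int_0^TL^2\,ds=2TM^2,\qquad\int_0^T\frac{ds}{sL}=\frac4M,\qquad\int_0^T\mathbb E\phi(\mathcal B;\mathcal C_{s/2})\,ds\le2\,\mathbb EN_T(\mathcal B).$$
The points that are not yet late are accounted for by (7). With (2), we obtain
$$(1-2e^{-2})\,\mathbb EN_T(\mathcal B)\le(25+288)\eta k+43\,TM^2\sum_{a\in\mathcal B}r_a^2 .$$
The rearrangement is valid because the rates are bounded. It follows that $\mathbb EN_T(\mathcal B)\le430\eta k+60\,TM^2\sum_{a\in\mathcal B}r_a^2$. Adding (4) and using (3) gives a total of at most $(3+430+324)\eta k$. ∎

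We now finish the proof of Theorem 4. Lemma 13 gives $\mathbb EN_T(\mathcal A)\le2k$. By (2) and the monotonicity of the potential,
$$\mathbb E\phi(\mathcal A;\mathcal C_T)\le2k/T=2\eta^{-6}V .$$
If the potential after $k+\Delta-1$ draws from $\mathcal C_0$ exceeds $\eta^{-7}V$, then $N_T(\mathcal A)\ge k+\Delta$ or $\phi(\mathcal A;\mathcal C_T)>\eta^{-7}V$. By Markov's inequality, this has probability at most $800\eta k/\Delta+2\eta$.

Set $y=\eta^{-7}$ and let $V\downarrow\phi_k^*$. From any nonempty $\mathcal C_0$,
$$\Pr[\text{potential after }k+\Delta-1\text{ further draws}>y\phi_k^*]\le1000\,\frac k\Delta\,y^{-1/7}.\tag{9}$$
For $y<10^{21}$ the right side exceeds $1$, so (9) holds for all $y>0$. Conditioning on the first center gives the first claim.

For the second claim, take $\Delta=\lceil k/8\rceil$. The first draw and eight further blocks of $k+\Delta-1$ draws use at most $9k$ draws. The final potential exceeds $y\phi_k^*$ only if it does so at the end of every block. Applying (9) conditionally to each block gives
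$$\Pr[\phi_{9k}>y\phi_k^*]\le\min\{1,\ 8000^8y^{-8/7}\}.$$
The right side is integrable over $y>0$, and its integral is a valid $C$. ∎

### A.3 Proof of Lemma 7

Rescale so that $\mathbb E\|Z\|^2=\sigma^2=1$. Then $f=f(0)e^{-\psi}$, with $\psi(x)=d\|x\|^2/2$ or $\psi(x)=\sqrt{2d}\,\|x\|_1$. In both cases, $\psi$ is convex, nonnegative, and at most $3d$ on $B(0,2)$.

Let $v=\mathrm{vol}\,B(0,1)$. Markov's inequality gives $3/4\le\Pr[\|Z\|\le2]\le2^dvf(0)$. Hence $f\ge\frac34(2e^3)^{-d}/v\ge54^{-d}/v$ on $B(0,1)$.

For $\|y\|<2$, convexity gives $\psi(x+y)\ge2\psi(x/2)-\psi(-y)\ge\psi(x/2)-3d$. The integral in Definition 6 is therefore at most $e^{3d}\int f(x/2)\,dx=(2e^3)^d\le54^d$. ∎

### A.4 Proof of Theorem 8

We show that a strategy can beat the noise scale only by making many redundant draws. A fraction of those draws is enough for the algorithm.

Rescale so that $\sigma=1$, and note that $\kappa\ge1$. Put $g(x)=\mathrm{vol}\,B(0,1)\cdot\sup_{\|y\|<3/2}f(x+y)$. For $r\le1$, and for any set $Y$ with pairwise distances greater than $1/4$,
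$$\Pr[b+Z\in B(a,r)]\le r^dg(a-b),\qquad\sum_{x\in Y}g(x)\le(8\kappa)^d.\tag{10}$$
The second inequality follows by integrating the supremum in Definition 6 over the disjoint balls $B(x,1/8)$, $x\in Y$.

Fix $V>\phi_k^*$ and a strategy with centers $X$ and expected potential at most $V$. Put $r_a^2=4(\mathbb E\,\mathrm{dist}(a,X)^2+V/m)$, so that $\sum_ar_a^2\le8V$. Let
$$K=1024\kappa,\qquad\mathcal B=\{a:r_a\le1/K\},\qquad\mathcal G=\mathcal A\setminus\mathcal B .$$
Then $|\mathcal G|\le8K^2V$.

**Step 1: redundant draws.** Label the draws of the strategy in order:

- a draw is *accurate* if $\|Z_t\|\le2$, which has probability at least $3/4$ given the past and the aim;
- it is *redundant* if its aim is within distance $1$ of the aim of an earlier leader;
- it is a *leader* if it is accurate and not redundant.

Let $W$ count the accurate redundant draws, and let the integer $n$ be a median of $W$. Since $\Pr[W\ge n]\ge1/2$, some outcome has $W\ge n$ and potential at most $2V$. In that outcome, delete the accurate redundant centers. Each is within distance $5$ of a leader's center. We are left with a set $\mathcal C^*$ of at most $k-n$ centers, with
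$$\phi(\mathcal G;\mathcal C^*)\le4V+50|\mathcal G| .$$
Partition $\mathcal G$ into $k_1\le k-n$ *clusters* according to the nearest center in $\mathcal C^*$.

**Step 2: cells and their budgets.** Let $\beta$ be the expected counting measure of the aims of those redundant draws that are preceded by at most $n$ accurate redundant draws. At most $n+1$ of them are accurate, so $\beta$ has mass at most $\frac43(n+1)$.

Let $a\in\mathcal B$. With probability at least $1/4$, we have both $W\le n$ and a center in $B(a,r_a)$. That center comes from a non-redundant draw or from a draw counted by $\beta$. The aims of leaders are more than $1$ apart, so (10) gives
$$\mathbb E\sum_{t\text{ non-redundant}}g(a-b_t)\le\frac43\,\mathbb E\sum_{t\text{ leader}}g(a-b_t)\le\frac43(8\kappa)^d .$$
Consequently $\frac14\le\frac43(8\kappa r_a)^d+r_a^d\int g(a-b)\,d\beta(b)$. The first term is less than $1/8$, and so
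$$r_a^{-d}\le8\int g(a-b)\,d\beta(b).\tag{11}$$

Scan $\mathcal B$ by increasing $r_a$, keeping each point that is more than $1/4$ away from those already kept. Assign each $a\in\mathcal B$ to a kept point $c$ with $\|a-c\|\le1/4$ and $r_c\le r_a$. Call the resulting parts *cells*. Put $j_c=\lceil(Kr_c)^{-d}\rceil$, and give the cell of $c$ the budget $j_c+1\le3(Kr_c)^{-d}$. By (10) and (11), the total budget $N$ satisfies
$$N\le32\,(8\kappa/K)^d(n+1)\le(n+1)/4 .$$
Since $N$ is an integer, $2N\le n$. Thus $k_1+2N\le k$.

**Step 3: settled parts.** Now run the algorithm for $k$ draws. A cluster is *settled* by its first draw, and a cell is *settled* by the draw that exhausts its budget. Let $H$ be the sum, over the parts that settle, of their potentials at the moment of settling.

By Lemma 10, the clusters contribute at most $40V+502|\mathcal G|$ to $\mathbb EH$.

For a point $a$ in the cell of $c$, write $j=j_c$. Let $Y_a$ be the distance from $a$ to the first $j+1$ centers drawn from its cell, adding fictitious draws aimed at $c$ if there are too few. All these aims are within $1/2$ of $a$. For $u\le1/2$, each draw therefore lands in $B(a,u)$ with conditional probability at least $(u/\kappa)^d$. On the event $Y_a>1/2$, we bound $Y_a$ using the first draw, and the other $j$ draws must all miss $B(a,1/2)$. This gives
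$$\mathbb EY_a^2\le\int_0^\infty2u\,e^{-j(u/\kappa)^d}du+\mathbb E\big(\tfrac12+\|Z\|\big)^2e^{-j(2\kappa)^{-d}}\le11\,\kappa^2j^{-2/d},\tag{12}$$
where we used $\Gamma(1+2/d)\le2$ and $e^{-x}\le x^{-2/d}$. Since $j^{-2/d}\le K^2r_a^2$, the cells contribute at most $88\kappa^2K^2V$. Altogether, $\mathbb EH\le C'\kappa^4V$ for a universal $C'$.

**Step 4: unsettled parts.** We use the potential function of Dasgupta (2013), with an exchange of charges that also appears in Reddy (2026). Call a draw a *cluster draw* if it comes from an unsettled cluster, a *cell draw* if it comes from an unsettled cell, and *wasted* otherwise. The first draw is not wasted.

Just before draw $t\ge2$, let $U_t$, $U'_t$ and $H_t$ be the potentials of the unsettled clusters, the unsettled cells and the settled parts. Then $H_t\le H$. Let $u_t$ be the number of unsettled clusters and $Q_t$ the number of wasted draws so far. The index $k+1$ denotes the final state.

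The three types of draw have conditional probabilities proportional to $U_t$, $U_t'$ and $H_t$. Given the past, therefore,
$$\mathbb E[U_t\mathbf 1_{\rm wasted}]=\mathbb E[H_t\mathbf 1_{\rm cluster}],\qquad\mathbb E[U'_t\mathbf 1_{\rm wasted}]=\mathbb E[H_t\mathbf 1_{\rm cell}].\tag{13}$$
There are $k_1-u_{k+1}$ cluster draws and at most $N$ cell draws. Since $k\ge k_1+2N$, we get $Q_{k+1}\ge N+u_{k+1}$.

For the cells, $U'_t$ is nonincreasing, so (13) gives
$$N\,\mathbb EU'_{k+1}\le\mathbb E\sum_{t=2}^kU'_t\mathbf 1_{\rm wasted}=\mathbb E\sum_{t=2}^kH_t\mathbf 1_{\rm cell}\le N\,\mathbb EH .$$
Thus $\mathbb EU'_{k+1}\le\mathbb EH$. If $N=0$, there are no cells and this is trivial.

For the clusters, let $\bar U_t=U_t/u_t$, or $0$ if $u_t=0$. A cluster draw removes a cluster chosen in proportion to its potential. By the Cauchy–Schwarz inequality, it does not increase $\bar U_t$ in expectation. Other draws cannot increase $\bar U_t$ at all. Hence the expected increase of $Q_t\bar U_t$ at draw $t$ is at most $\mathbb E[\bar U_t\mathbf 1_{\rm wasted}]$. Using $Q_2=0$, $Q_{k+1}\ge u_{k+1}$ and (13),
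$$\mathbb EU_{k+1}\le\mathbb E[Q_{k+1}\bar U_{k+1}]\le\mathbb E\sum_{t=2}^k\frac{H_t}{u_t}\mathbf 1_{\rm cluster}\le(1+\ln k)\,\mathbb EH .$$
The last step holds because $u_t$ decreases by one at each cluster draw.

Adding the three potentials gives $\mathbb E\phi_k\le(3+\ln k)\,\mathbb EH$. Letting $V\downarrow\phi_k^*$ completes the proof. ∎

### A.5 Proof of Theorem 9

**(i)** The worst-case ratio of $k$-means++, over data with $\phi_{\rm opt}>0$, is at least $2\ln k$ (Arthur and Vassilvitskii, 2007; see also Corollary 1.2 of Reddy, 2026). Fix such data and let the scale $\sigma$ of the noise tend to zero. We have $\phi_k^*\le\phi_{\rm opt}+m\sigma^2$. The sampling probabilities and the final potential are continuous in the noise vectors, because every normalizing sum is at least $\phi_{\rm opt}$. By Fatou's lemma, $\liminf\mathbb E\phi_k$ is at least the expected potential of $k$-means++.

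**(ii)** Put $w$ points at $0$ and one point at $\ell>2$. Let $R=1$ with probability $q$ (a *blurred* draw), and $R=0$ otherwise (an *exact* draw).

Consider the strategy that aims at $0$ until a draw is exact, and at $\ell$ afterwards. Its potential is:

- zero, if at least two draws are exact;
- at most $\ell^2$, if only the last draw is exact;
- at most $1$, if the only exact draw is an earlier one;
- at most $w+(\ell+1)^2$, if no draw is exact.

Therefore
$$\phi_k^*\le q^{k-1}\big(\ell^2+k+q(w+(\ell+1)^2)\big).\tag{14}$$
Also $\phi_k^*>0$, because any strategy misses $B(0,1/2)$ in all its draws with probability at least $(q/2)^k$.

For the algorithm and $2\le t\le k$, consider the following event. Draw $t$ is aimed at $\ell$ and is exact. All other draws are aimed at $0$ and are blurred. The smallest of their errors in absolute value, $\delta$, occurs before draw $t$. These events are disjoint, and the conditions on the noise have probability $(1-q)q^{k-1}(t-1)/(k-1)$.

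Fix such noise values, with $\delta>0$, and let $w\to\infty$. Each required choice of the aim $0$ has probability tending to $1$. The choice of $\ell$ has probability $D/(w\delta^2+D)$, where $D\ge(\ell-1)^2$ is its current squared distance to the centers. The final potential is $w\delta^2$. The product of these probabilities and the final potential thus tends to $D$.

By Fatou's lemma, $\mathbb E\phi_k\ge(1-q)q^{k-1}J_w$, where $J_w$ does not depend on $q$ and
$$\liminf_{w\to\infty}J_w\ge(\ell-1)^2\sum_{t=2}^k\frac{t-1}{k-1}=(\ell-1)^2\,\frac k2 .$$
Choose $\ell$ large, then $w$ large, then $q$ small. Comparing with (14) gives a lower bound on $\mathbb E\phi_k/\phi_k^*$ arbitrarily close to $k/2$. ∎
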